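\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\ph}{\varphi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{conseq}{Consequence}[section]

\begin{document}

AMS 49J52, 26B40, 41A15

\vspace{1cm}

\begin{center}
{\bf Minimax representations of piecewise smooth functions.\\
Exact finite exhausters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

A continuous function is considered that agrees at each point with
one of finitely many smooth functions. The question is whether it is a
finite minimum of finite maxima of equally smooth functions, that is,
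whether it has a finite exhauster with no remainder term. The question
is settled for every dimension and every finite order of smoothness.
For the classes $C^1$ and $C^{1,1}$ the answer is always positive,
without any regularity condition on the pieces. For the class $C^2$ it
is negative already in the plane. In general, for functions of class
$C^r$ with pieces of class $C^{k,\al}$, $r<k$, in two or more
variables, the answer is positive exactly when $k$ is odd and $r=k-1$.
Applications to splines, to exhausters of the second order and to
extremum conditions are given.

\vspace{0.5cm}

\section{Introduction}

Throughout, $U\subset\R^n$ is a nonempty open set, $k\ge1$ is an
integer and $0\le\al\le1$. We write $C^{k,\al}(U)$ for the functions
of class $C^k$ whose derivatives of order $k$ are locally H\"older
with exponent $\al$, and we put $C^{k,0}=C^k$.

An upper exhauster, in the sense of V.F. Demyanov \cite{dem}, of a
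Lipschitz directionally differentiable function $f(\cdot)$ at $x_0$ is
a family of convex compact sets $C_\la$ for which
$$
f(x_0+g)=f(x_0)+\inf_{\la\in\La}\,\max_{v\in C_\la}(v,g)+o(\|g\|).
$$
I.M. Prudnikov \cite{prud} introduced exhausters of the second order.
Their members consist of pairs formed by a vector and a matrix, and
\begin{equation}
f(x_0+g)=f(x_0)+\inf_{\la\in\La}\,\max_{[v,A]\in C_\la}
\Bigl[(v,g)+\frac12(Ag,g)\Bigr]+o(\|g\|^2). \label{second}
\end{equation}
The general constructions produce infinitely many sets $C_\la$. For
computation one wants a {\em finite} exhauster, by which we mean
finitely many polytopes. The natural source of such exhausters is a
minimax formula for the function itself.

\begin{defi}
A function $f(\cdot)$ has an exact finite exhauster of class
$C^{k,\al}$ on $U$ if there are finitely many nonempty finite sets
$\Phi_\la\subset C^{k,\al}(U)$, $\la\in\La$, such that
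\begin{equation}
f(x)=\min_{\la\in\La}\,\max_{\ph\in\Phi_\la}\ph(x)\qquad\forall x\in U.
\label{minmax}
\end{equation}
\end{defi}

Replacing the functions $\ph$ by their Taylor polynomials, we get from
(\ref{minmax}) finite exhausters of all orders up to $k$ at all points
at once. A function of the form (\ref{minmax}) is necessarily
piecewise smooth in the following standard sense \cite{scholtes}.

\begin{defi}
A continuous function $f(\cdot):U\to\R$ is a continuous selection of
the functions $f_1,\dots,f_m$, called its pieces, if
$f(x)\in\{f_1(x),\dots,f_m(x)\}$ for all $x\in U$. The set of all
continuous selections of finitely many functions from $C^{k,\al}(U)$
is denoted by $PC^{k,\al}(U)$.
\end{defi}

Our problem is the converse. Does every piecewise smooth function have
a minimax formula of the same smoothness?

For affine pieces on a convex set the answer is positive, and the
pieces themselves suffice. This was proved by V.V. Gorokhovik and
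O.I. Zorko \cite{gz}, by S.G. Bartels, L. Kuntz and S. Scholtes
\cite{bks}, and by S. Ovchinnikov \cite{ovch}. The same then holds for
smooth pieces near a point where the gradients of the active pieces
are affinely independent, since their differences can be taken as
coordinates. This is the setting of nonsmooth critical point theory
\cite{jp}, \cite{bks}. Without such a condition the pieces do not
suffice, as the function $x|x|$ with the pieces $\pm x^2$ shows. In
general the pieces may be tangent to each other and may replace each
other infinitely often. For this situation L. Vesel\'y and
L. Zaj\'{\i}\v{c}ek \cite{vz} proved that a continuous selection of
differences of convex functions is a difference of convex functions.
Their result covers pieces of class $C^{1,1}$, but it gives no finite
formula in smooth functions.

For polynomial pieces and polynomial $\ph$ the problem is the
Pierce--Birkhoff conjecture. L. Mah\'e \cite{mahe} proved it for
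$n\le2$, and Z. Lai and L.-H. Lim \cite{ll} proved it for partitions
by hyperplanes. Z. Lai, L.-H. Lim and J. Ren \cite{llr} recently
disproved it in general by a piecewise quadratic example.

We solve the smooth problem for all finite $k$. The answer depends
also on how smoothly the pieces are joined.

\begin{thm}\label{main}
Let $r$ be an integer, $0\le r\le k-1$. The following statements are
equivalent.

1) Every function from $C^r(U)\cap PC^{k,\al}(U)$ has an exact finite
exhauster of class $C^{k,\al}$ on $U$.

2) Either $n=1$, or $k$ is odd and $r=k-1$.
\end{thm}

The principal case is $r=0$, where nothing but continuity is assumed.

\begin{conseq}
In every dimension, each continuous selection of finitely many
functions of class $C^1$ is a finite minimum of finite maxima of
functions of class $C^1$. The same is true for $C^{1,\al}$,
$0<\al\le1$. For $C^{k,\al}$ with $k\ge2$ it is true on the line and
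false in every dimension $n\ge2$.
\end{conseq}

In Section 2 we show that a finite family which exhausts $f(\cdot)$ up
to a small remainder can be corrected to an exact one. In Section 3 we
prove that for odd $k$ the pieces form such a family. The line is
treated in Section 4, and the counterexamples are constructed in
Section 5. Theorem \ref{main} follows from Theorems \ref{odd},
\ref{line} and \ref{counter}. Section 6 contains applications.

\section{Construction of exact exhausters}

We start from a standard two-point criterion. It underlies the proof
in \cite{ovch} and, in an algebraic form, the approach of J.J. Madden
\cite{madden} to the Pierce--Birkhoff conjecture.

\begin{lem}\label{two}
Let $\Psi$ be a finite set of functions on $U$. A function $f(\cdot)$
has the form (\ref{minmax}) with all $\Phi_\la\subset\Psi$ if and only
if for all $x,y\in U$ there is $\psi\in\Psi$ such that
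\begin{equation}
\psi(y)\le f(y),\qquad f(x)\le\psi(x). \label{exact}
\end{equation}
\end{lem}
{\bf Proof.} If (\ref{minmax}) holds, take $\la$ attaining the minimum
at $y$, and then $\psi\in\Phi_\la$ attaining the maximum at $x$.
Conversely, put $\Phi_y=\{\psi\in\Psi\mid\psi(y)\le f(y)\}$. By
(\ref{exact}), the maximum over $\Phi_y$ majorizes $f(\cdot)$ on $U$
and equals $f(y)$ at $y$. There are only finitely many distinct sets
$\Phi_y$. $\Box$

\medskip

Let us call $\om:[0,\infty)\to[0,\infty)$ a {\em modulus} if it is
continuous, concave, increasing and unbounded, and $\om(0)=0$. When
$\al>0$ we allow only the moduli $\om(t)=Ct^\al$. A function of class
$C^k$ belongs to $C^{k,\al}(U)$ exactly when on every closed ball in
$U$ it satisfies
$$
\|D^k\ph(x)-D^k\ph(y)\|\le\om(\|x-y\|)
$$
for some modulus. By concavity, $\om(ct)\le c\,\om(t)$ for $c\ge1$.

\begin{lem}\label{bumps}
Let $\ph_\nu\in C^\infty(\R^n)$, $\nu=1,2,\dots$, and let $r_\nu>0$ be
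a bounded sequence. Suppose that each point lies in the supports of at
most $N$ of the functions $\ph_\nu$, and that
$$
\|D^j\ph_\nu\|\le C\,r_\nu^{k-j}\om(r_\nu),\qquad 0\le j\le k+1,
$$
where $\om$ is a modulus. Then $\sum_\nu\ph_\nu\in C^{k,\al}(\R^n)$.
\end{lem}
{\bf Proof.} For $\delta=\|x-y\|$ we have
$$
\|D^k\ph_\nu(x)-D^k\ph_\nu(y)\|\le
C\om(r_\nu)\min\{2,\delta/r_\nu\}\le2C\om(\delta),
$$
and at most $2N$ of these differences are nonzero. So the partial sums
are uniformly bounded together with their derivatives up to order $k$,
and their derivatives of order $k$ have the common modulus $4NC\om$.
The partial sums converge pointwise. It remains to apply the
Arzel\`a--Ascoli theorem. $\Box$

\medskip

The next theorem allows a remainder in the second inequality of
(\ref{exact}). The first inequality is kept exact.

\begin{thm}\label{correct}
Let $f(\cdot)$ be continuous on $U$ and
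$\psi_1,\dots,\psi_N\in C^{k,\al}(U)$. Suppose that $U$ is covered by
open balls $V$, $\overline V\subset U$, each of which has a modulus
$\om$ with the following property: for all $x,y\in V$ there is $i$
such that
\begin{equation}
\psi_i(y)\le f(y),\qquad
f(x)\le\psi_i(x)+\|x-y\|^k\om(\|x-y\|). \label{almost}
\end{equation}
Put
$$
I(y)=\{i\mid\psi_i(y)\le f(y)\},\qquad B_I=\{y\in U\mid I(y)=I\},\qquad
{\cal I}=\{I\mid B_I\ne\emptyset\}.
$$
Then there are nonnegative functions $\rho_I\in C^{k,\al}(U)$,
vanishing on $B_I$, for which
\begin{equation}
f(x)=\min_{I\in{\cal I}}\,\max_{i\in I}\,[\psi_i(x)+\rho_I(x)]
\qquad\forall x\in U. \label{formula}
\end{equation}
\end{thm}
{\bf Proof.} Fix $I\in{\cal I}$ and put $M_I=\max_{i\in I}\psi_i$.
Taking $x=y$ in (\ref{almost}), we see that $I\ne\emptyset$ and that
$M_I=f$ on $B_I$. The sets $B_I$ cover $U$. Hence it is enough to find
$\rho_I\in C^{k,\al}(U)$ with
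\begin{equation}
\rho_I\ge\max\{0,f-M_I\}\ \mbox{ on }U,\qquad \rho_I=0\ \mbox{ on }B_I.
\label{rho}
\end{equation}
These conditions are pointwise and are preserved under convex
combinations. If we satisfy them on each ball $V$, a smooth locally
finite partition of unity will give $\rho_I$ on $U$.

If $B_I\cap V=\emptyset$, we take a large constant. Otherwise let
$d(x)$ be the distance from $x\in\R^n$ to $B_I\cap V$. For
$y\in B_I\cap V$ the index $i$ in (\ref{almost}) belongs to $I$.
Passing to the infimum over such $y$, we get
\begin{equation}
f(x)-M_I(x)\le d(x)^k\om(d(x))\qquad\forall x\in V. \label{dist}
\end{equation}
We now smooth the right-hand side, as in the construction of the
regularized distance \cite{stein}. For an integer $\nu$ let $\chi_\nu$
be the convolution of the indicator of the set
$\{2^{\nu-1}\le d\le2^{\nu+2}\}$ with the standard mollifier of radius
$2^{\nu-2}$. Then $0\le\chi_\nu\le1$, and $\chi_\nu=1$ where
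$2^\nu\le d\le2^{\nu+1}$. The support of $\chi_\nu$ lies in
$\{2^{\nu-2}\le d\le2^{\nu+3}\}$, and $\|D^j\chi_\nu\|\le C2^{-\nu j}$
for $j\le k+1$. Put
$$
\rho=2^{k+1}\sum_{\nu:\ 2^\nu\le{\rm diam}\,V}2^{\nu k}\om(2^\nu)\chi_\nu .
$$
Each point lies in at most six of the supports, so
$\rho\in C^{k,\al}(\R^n)$ by Lemma \ref{bumps}. Clearly $\rho=0$ where
$d=0$. If $x\in V$ and $2^\nu\le d(x)<2^{\nu+1}$, then the term with
number $\nu$ alone is at least $d(x)^k\om(d(x))$. By (\ref{dist}), the
function $\rho$ satisfies (\ref{rho}) on $V$. $\Box$

\begin{rem}\label{flat}
The construction also gives $\rho\le Cd^k\om(d)$. Therefore
$\rho_I(x_0+g)=o(\|g\|^k)$ at every point $x_0\in U\cap\overline{B_I}$.
\end{rem}

\section{Theorem on existence of exact exhausters of odd order}

A selection may change its piece infinitely often along a segment. The
first lemma shows that fewer than $m$ of these changes need to be
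considered.

\begin{lem}\label{chain}
Let $f\in C^r(U)$, $r\ge0$, be a continuous selection of
$f_1,\dots,f_m\in C^r(U)$, and let the segment $z(t)=y+t(x-y)$,
$0\le t\le1$, lie in $U$. Then there are numbers
$0=t_0<t_1<\dots<t_{l+1}=1$, $l\le m-1$, and indices $i_0,\dots,i_l$
such that, for each $\nu\le l$, the functions $f$ and $f_{i_\nu}$ have
the same derivatives of orders $0,\dots,r$ at both points $z(t_\nu)$
and $z(t_{\nu+1})$.
\end{lem}
{\bf Proof.} Let $A_i$ be the closure in $U$ of the interior of
$\{f=f_i\}$. The finitely many closed sets $\{f=f_i\}$ cover $U$, so
the union of their interiors is dense, and the sets $A_i$ cover $U$.
By continuity, the derivatives of $f$ and $f_i$ up to order $r$
coincide on $A_i$. Put $T_i=\{t\in[0,1]\mid z(t)\in A_i\}$.

Suppose that $t_\nu<1$ has been chosen. Take $i_\nu$ such that
$T_{i_\nu}$ contains a sequence strictly decreasing to $t_\nu$, and put
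$t_{\nu+1}=\max T_{i_\nu}$. Then $t_\nu<t_{\nu+1}$, and both numbers
belong to $T_{i_\nu}$. The index $i_\nu$ cannot be chosen again, so we
reach $1$ in at most $m$ steps. $\Box$

\medskip

The following estimate is the place where the parity of $k$ is used.

\begin{lem}\label{key}
Let $k$ be odd, and let $f\in C^{k-1}(U)$ be a continuous selection of
$f_1,\dots,f_m\in C^k(U)$. Let $[y,x]\subset U$, and let $\Omega$ be
the largest of the oscillations on $[0,1]$ of the functions
$\frac{d^k}{dt^k}f_i(y+t(x-y))$. Then for some $i$
$$
f_i(y)\le f(y),\qquad f(x)\le f_i(x)+2m\,\Omega .
$$
\end{lem}
{\bf Proof.} Apply Lemma \ref{chain} with $r=k-1$ and put
$$
g_\nu(t)=f_{i_\nu}(z(t))\quad(0\le\nu\le l),\qquad
h_\nu=g_\nu-g_{\nu-1}\quad(1\le\nu\le l).
$$
Then $g_0(0)=f(y)$ and $g_l(1)=f(x)$. The function $h_\nu$ vanishes at
$t_\nu\in(0,1)$ together with its derivatives up to order $k-1$. Since
$k$ is odd, Taylor's formula gives points $\xi,\xi'\in[0,1]$ with
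$$
h_\nu(1)=\frac{(1-t_\nu)^k}{k!}\,h_\nu^{(k)}(\xi),\qquad
h_\nu(0)=-\frac{t_\nu^k}{k!}\,h_\nu^{(k)}(\xi').
$$
Put $w_\nu=((1-t_\nu)/t_\nu)^k$, so that $w_1>\dots>w_l>w_{l+1}=0$.
The oscillation of $h_\nu^{(k)}$ is at most $2\Omega$, whence
\begin{equation}
h_\nu(1)\le-w_\nu h_\nu(0)+2\Omega. \label{lever}
\end{equation}

Choose $\mu\in\{0,\dots,l\}$ for which $g_\mu(0)$ is smallest, and put
$u_\nu=g_\nu(0)-g_\mu(0)\ge0$. Then $g_\mu(0)\le g_0(0)=f(y)$. Since
$h_\nu(0)=u_\nu-u_{\nu-1}$ and $u_\mu=0$, summation by parts yields
$$
\sum_{\nu=\mu+1}^l w_\nu h_\nu(0)=
\sum_{\nu=\mu+1}^l(w_\nu-w_{\nu+1})\,u_\nu\ge0 .
$$
Adding the inequalities (\ref{lever}), we obtain
$$
f(x)-g_\mu(1)=\sum_{\nu=\mu+1}^l h_\nu(1)\le2m\,\Omega .
$$
Thus $i=i_\mu$ is the required index. $\Box$

\begin{thm}\label{odd}
Let $k$ be odd, and let $f\in C^{k-1}(U)$ be a continuous selection of
$f_1,\dots,f_m\in C^{k,\al}(U)$. Then there are a family ${\cal I}$ of
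nonempty subsets of $\{1,\dots,m\}$ and nonnegative functions
$\rho_I\in C^{k,\al}(U)$ such that
\begin{equation}
f(x)=\min_{I\in{\cal I}}\,\max_{i\in I}\,[f_i(x)+\rho_I(x)]
\qquad\forall x\in U. \label{own}
\end{equation}
In particular, at most $m2^{m-1}$ smooth functions are needed, whatever
$n$ and $U$ are.
\end{thm}
{\bf Proof.} Let $V$ be a ball with $\overline V\subset U$, and let
$\om_0$ be a common modulus of $D^kf_1,\dots,D^kf_m$ on $\overline V$.
For $x,y\in V$ we have $\Omega\le\|x-y\|^k\om_0(\|x-y\|)$ in Lemma
\ref{key}. So (\ref{almost}) holds with $\psi_i=f_i$ and
$\om=2m\om_0$, and Theorem \ref{correct} applies. $\Box$

\begin{rem}
Near a point $x_0$ the minimum in (\ref{own}) is attained on the sets
$I$ with $x_0\in\overline{B_I}$. Let $P_i(g)$ be the Taylor polynomial
of degree $k$ of $f_i(x_0+g)$. By Remark \ref{flat},
$$
f(x_0+g)=\min_{I:\ x_0\in\overline{B_I}}\ \max_{i\in I}P_i(g)+o(\|g\|^k).
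$$
So a finite exhauster of order $k$ at $x_0$ can be written down without
computing the functions $\rho_I$.
\end{rem}

If the pieces are polynomials of degree at most $k$, then $\Omega=0$.
Lemmas \ref{key} and \ref{two} give the following extension of the
theorem of \cite{gz}, \cite{bks}, \cite{ovch}, which is the case $k=1$.

\begin{conseq}
Let $U$ be convex and $k$ odd. A function of class $C^{k-1}$ that is a
continuous selection of finitely many polynomials of degree at most $k$
is a minimum of maxima of these same polynomials. In particular, this
holds for all cubic splines of class $C^2$ in any number of variables.
\end{conseq}

For even $k$ this statement is false: the odd function $x^{k-1}|x|$
has the even pieces $\pm x^k$.

\section{Construction of exact exhausters on the line}

For $n=1$ we need neither the parity of $k$ nor any smoothness of the
junctions. Instead we enlarge the family of pieces by functions that
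change sign at the zeros of the differences $f_i-f_j$. The length
attached to each zero is chosen in the manner of C. Fefferman and
D.H. Phong \cite{fp}.

\begin{lem}\label{zeros}
Let $h\in C^{k,\al}(\R)$ have compact support, and let $\om$ be a
modulus of $h^{(k)}$ on $\R$. There are
$\sigma_1,\dots,\sigma_k\in C^{k,\al}(\R)$ with the following
property. If $h$ has a zero on the closed interval with ends $x$ and
$y$, then for some $\sigma\in\{0,\pm\sigma_1,\dots,\pm\sigma_k\}$
\begin{equation}
\sigma(y)\le0,\qquad |h(x)|\le\sigma(x)+5\cdot8^k|x-y|^k\om(|x-y|).
\label{sep}
\end{equation}
\end{lem}
{\bf Proof.} For a zero $z$ of $h$ let $r_z$ be the least nonnegative
number for which
\begin{equation}
|h^{(j)}(z)|\le2r_z^{k-j}\om(r_z),\qquad j=1,\dots,k. \label{scale}
\end{equation}
The numbers $r_z$ are bounded. By Taylor's formula,
\begin{equation}
|h(x)|\le5|x-z|\,R^{k-1}\om(R),\qquad R=\max\{r_z,|x-z|\}. \label{size}
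\end{equation}

Let $r_z>0$. Then (\ref{scale}) is an equality for some $j$. For this
$j$ and for $|x-z|\le r_z/2$, Taylor's formula gives
$$
|h^{(j)}(x)-h^{(j)}(z)|\le c\,r_z^{k-j}\om(r_z),
$$
with $c=1$ if $j=k$, and $c=2(e^{1/2}-1)+1/2$ if $j<k$. In both cases
$c<2$, so $h^{(j)}$ does not vanish for $|x-z|\le r_z/2$. By Rolle's
theorem, $h$ has at most $k$ zeros there. In particular, the zeros
with $r_z>0$ are isolated, and there are at most countably many of
them.

For these zeros put $J_z=[z-r_z/4,\,z+r_z/4]$. If $k+1$ such intervals
had a common point and $J_z$ were the longest of them, all their
centres would lie within $r_z/2$ of $z$, which is impossible. So no
point belongs to more than $k$ of the intervals. Hence they can be
divided into $k$ classes, each consisting of pairwise disjoint
intervals. For a finite family one distributes the intervals in the
order of their left ends, and the countable case follows by a diagonal
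argument.

Fix a smooth function $\chi$ that is supported in $[-1/4,1/4]$ and
equals $1$ on $[-1/8,1/8]$. Let $\sigma_i$ be the sum, over the $i$-th
class, of the functions
$$
5\,r_z^{k-1}\om(r_z)\,(x-z)\,\chi\Bigl(\frac{x-z}{r_z}\Bigr).
$$
By Lemma \ref{bumps}, $\sigma_i\in C^{k,\al}(\R)$.

Now let $z$ be a zero between $x$ and $y$, and let $\delta=|x-y|$. If
$r_z\le8\delta$, then (\ref{size}) gives (\ref{sep}) with $\sigma=0$.
If $r_z>8\delta$, let $i$ be the class of $J_z$. For $t=x$ and for
$t=y$ we have $\sigma_i(t)=5r_z^{k-1}\om(r_z)(t-z)$. Since $z$ lies
between $x$ and $y$, one of the functions $\sigma=\pm\sigma_i$
satisfies $\sigma(y)\le0\le\sigma(x)$. By (\ref{size}),
$\sigma(x)\ge|h(x)|$. $\Box$

\begin{thm}\label{line}
If $n=1$, every function from $PC^{k,\al}(U)$ has an exact finite
exhauster of class $C^{k,\al}$ on $U$.
\end{thm}
{\bf Proof.} Cover $U$ by bounded open intervals $V_\nu$ with smooth
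cut-off functions $\eta_\nu$, equal to $1$ on $V_\nu$. We can do this
so that the supports of the $\eta_\nu$ are compact, lie in $U$, form a
locally finite family in $U$, and split into two subfamilies of
pairwise disjoint sets.

Let $h=f_i-f_j$ be a difference of two pieces. Apply Lemma \ref{zeros}
to $\eta_\nu h$, and denote the resulting functions by
$\sigma_{\nu,1},\dots,\sigma_{\nu,k}$. For each $q\le k$ form the sums
$\sum_\nu\eta_\nu\sigma_{\nu,q}$ over the two subfamilies separately.
Let $\Sigma$ consist of zero, of these sums for all $h$, and of their
negatives. It is a finite subset of $C^{k,\al}(U)$. On each $V_\nu$ the
property (\ref{sep}) holds for all the differences $h$, with
$\sigma\in\Sigma$ and with a modulus depending only on $\nu$.

Let $x,y\in V_\nu$. By Lemma \ref{chain} with $r=0$,
$$
f(y)=f_{i_0}(y),\qquad
f(x)=f_{i_0}(x)+\sum_{j=1}^l(f_{i_j}-f_{i_{j-1}})(x),
$$
and each difference in the sum has a zero between $x$ and $y$. Choose
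$\sigma^j\in\Sigma$ for the $j$-th difference according to
(\ref{sep}). Then $\psi=f_{i_0}+\sigma^1+\dots+\sigma^l$ satisfies
(\ref{almost}) with a modulus depending only on $\nu$. Since $l<m$,
there are finitely many functions $\psi$ of this form, and Theorem
\ref{correct} applies. $\Box$

\section{Functions without an exact exhauster of the second or higher
order}

In the plane two pieces can have contact of even order along a curve.
We show that a minimax formula forces one more derivative on this curve
than the pieces do.

We use Whitney's extension theorem in the following form
(\cite{stein}, Chapter VI, Theorem 4). Let $W\subset\R^2$ be closed,
and let a polynomial $P_z$ of degree at most $k$ be given for each
$z\in W$. Suppose that for all $z,w\in W$ and $0\le j\le k$
\begin{equation}
\|D^jP_z(z)\|\le C,\qquad \|D^j(P_z-P_w)(z)\|\le C\|z-w\|^{k+1-j}.
\label{whitney}
\end{equation}
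Then there is $h\in C^{k,1}(\R^2)$ whose Taylor polynomial of degree
$k$ at each $z\in W$ is $P_z$.

\begin{thm}\label{counter}
Let $p$ be even, $2\le p\le k$. There are a function
$h\in C^{k,1}(\R^2)$, a curve $W\subset\R^2$ and a continuous selection
$f\in C^{p-1}(\R^2)$ of the two functions $0$ and $h$ such that
$f(\cdot)$ has no exact finite exhauster of class $C^k$ on any open set
that meets $W$.
\end{thm}
{\bf Proof.} Put $s=k-p+1\ge1$. Take a periodic function
$\theta\in C^{s,1}(\R)$ that is not of class $C^{s+1}$ on any
interval. To obtain one, start from a bounded periodic function with
zero mean and with jumps at a dense set of points, and take the
primitive with zero mean $s+1$ times. Let $W$ be the graph
$\eta=\theta(\xi)$ in the plane of the variables $\xi,\eta$.

{\em Construction of the function.} For $z=(a,\theta(a))\in W$ put
$$
L_z(\xi,\eta)=\eta-\sum_{j=0}^s\frac{\theta^{(j)}(a)}{j!}(\xi-a)^j ,
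$$
and let $P_z$ be the Taylor polynomial of degree $k$ of $L_z^p$ at $z$.
The derivatives of $L_z^p$ at $z$ are bounded uniformly in $z$. This
gives the first inequality in (\ref{whitney}), and also the second one
for $\|z-w\|\ge1$.

Let $0<\delta=\|z-w\|<1$. On the disc of radius $\delta$ about $z$ we
have
$$
|L_z|+|L_w|\le C\delta,\qquad |L_z-L_w|\le C\delta^{s+1},
$$
because both Taylor polynomials of $\theta$ differ from $\theta$ by at
most $C\delta^{s+1}$ there. Hence
$|L_z^p-L_w^p|\le C\delta^{p+s}=C\delta^{k+1}$ on the disc. The
differences $P_z-L_z^p$ and $P_w-L_w^p$ satisfy the same bound, and
therefore so does $P_z-P_w$. After scaling to the unit disc, the second
inequality in (\ref{whitney}) follows from the equivalence of norms on
the space of polynomials of degree at most $k$.

Let $h$ be given by Whitney's theorem. Put $f=h$ above $W$, and $f=0$
on and below $W$. Since $L_z(z)=0$, all derivatives of $h$ of orders up
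to $p-1$ vanish on $W$, and so $f\in C^{p-1}(\R^2)$. Let $e=(0,1)$.
Since $L_z(z+te)=t$, we have $h(z+te)=t^p+O(|t|^{k+1})$. Thus for each
$z\in W$ and all small $t>0$
\begin{equation}
f(z-te)=0,\qquad f(z+te)\ge t^p/2. \label{sides}
\end{equation}

{\em Absence of a minimax formula.} Suppose that (\ref{minmax}) holds,
with functions of class $C^k$, on an open set $V$ that meets $W$. Let
$z\in W\cap V$. Apply Lemma \ref{two} to $y=z-te$ and $x=z+te$. As the
formula contains finitely many functions, one of them, $\ph$, satisfies
\begin{equation}
\ph(z-te)\le0,\qquad \ph(z+te)\ge t^p/2 \label{phi}
\end{equation}
for a sequence of values $t\to+0$, by (\ref{sides}). Let $q$ be the
least integer with $\partial_\eta^q\ph(z)\ne0$. The second inequality
in (\ref{phi}) shows that $q$ exists, that $q\le p$, and that
$\partial_\eta^q\ph(z)>0$. The first inequality then shows that $q$ is
odd. Since $p$ is even, $1\le q\le p-1$.

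Consequently $W\cap V$ is covered by the finitely many sets
$$
\Gamma_{\ph,q}=\{z\in V\mid\partial_\eta^{q-1}\ph(z)=0,\
\partial_\eta^q\ph(z)\ne0\},\qquad1\le q\le p-1 .
$$
Each of them is a countable union of closed sets. By Baire's theorem,
one of them contains an arc of $W$. The function
$\partial_\eta^{q-1}\ph$ is of class $C^{k-q+1}$, and
$k-q+1\ge k-p+2=s+1$. By the implicit function theorem, $\theta$ is of
class $C^{s+1}$ on an interval. This contradicts the choice of
$\theta$. $\Box$

\medskip

{\bf Proof of Theorem \ref{main}.} Theorems \ref{odd} and \ref{line}
show that 2) implies 1). If 2) fails, then $n\ge2$, and the largest
even number $p\le k$ satisfies $p\ge2$ and $p-1\ge r$. Regard the
function of Theorem \ref{counter} as a function of $n$ variables, and
translate it so that $W\times\R^{n-2}$ meets $U$. It belongs to
$C^r(U)\cap PC^{k,\al}(U)$ for every $\al$. A formula (\ref{minmax}) on
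$U$, restricted to a suitable two-dimensional plane, would contradict
Theorem \ref{counter}. $\Box$

\section{Other representations. Exhausters of the second order}

Two further classes of nonsmooth functions are common in applications.
Differences of finite maxima of smooth functions are the basic examples
of the quasidifferential and codifferential calculus of V.F. Demyanov
and A.M. Rubinov \cite{dr}. Compositions of smooth functions and
absolute values are the functions to which the algorithmic piecewise
linearization of A. Griewank \cite{griewank} applies. Theorem
\ref{main} decides when these classes contain all piecewise smooth
functions. The passage from 3) to 1) below is a smooth version of the
closure under products proved by M. Henriksen and J.R. Isbell
\cite{hi}.

\begin{thm}\label{classes}
The following three classes of functions on $U$ coincide:

1) the functions with an exact finite exhauster of class $C^{k,\al}$;

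2) the differences of two finite maxima of functions from
$C^{k,\al}(U)$;

3) the smallest class that contains $C^{k,\al}(U)$ and is closed under
the operations $f\mapsto|f|$ and $(f_1,\dots,f_q)\mapsto
F(f_1,\dots,f_q)$, $F\in C^{k,\al}(\R^q)$.

They are contained in $PC^{k,\al}(U)$, and they are equal to it if and
only if $k=1$ or $n=1$.
\end{thm}
{\bf Proof.} A sum of finite maxima of smooth functions is again such a
maximum. So the identity
$$
\min_\la H_\la=\sum_\la H_\la-\max_\mu\sum_{\la\ne\mu}H_\la
$$
shows that the first class lies in the second. The second lies in the
third, because $2\max\{a,b\}=a+b+|a-b|$.

The first class is closed under change of sign, maximum and minimum, by
distributivity, and hence under $f\mapsto|f|$. It remains to treat
compositions. Let $f_1,\dots,f_q$ have minimax formulas with functions
from one finite set $\Psi$. Put $R(x)=\max_{\psi\in\Psi}|\psi(x)|$.
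Choose $L\in C^\infty(U)$ such that $L(x)$ bounds the absolute values
of the partial derivatives of $F$ on $[-R(x),R(x)]^q$.

Given $x,y\in U$, take $g_j\in\Psi$ with $g_j(y)=f_j(y)$. By Lemma
\ref{two}, applied to the pair $x,y$ in one order or the other, there
is a function $\sigma_j=\pm(\psi-g_j)$, $\psi\in\Psi$, with
$$
\sigma_j(y)\le0,\qquad\sigma_j(x)\ge|f_j(x)-g_j(x)| .
$$
The function $F(g_1,\dots,g_q)+L\sum_j\sigma_j$ belongs to
$C^{k,\al}(U)$ and satisfies (\ref{exact}) for $F(f_1,\dots,f_q)$.
There are finitely many such functions, so Lemma \ref{two} applies.

The last assertion is Theorem \ref{main} with $r=0$. $\Box$

\begin{conseq}
Every mapping $U\to\R^q$ with coordinates in $PC^{1,\al}(U)$ is the
composition of a mapping $U\to\R^N$ of class $C^{1,\al}$ and a
continuous piecewise linear mapping $\R^N\to\R^q$.
\end{conseq}

Let us return to the expansion (\ref{second}). In \cite{prud} a
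positively homogeneous (p.h.) function of the second order is
exhausted by maxima of quadratic forms. For piecewise quadratic
functions we can always obtain a finite family if we add to each
maximum one p.h. function with Lipschitz gradient. The example of
\cite{llr} shows that this addition cannot be avoided.

\begin{thm}\label{quadratic}
Let $h(\cdot)$ be a continuous selection of the quadratic forms
$(A_ig,g)$, $i=1,\dots,m$, on $\R^n$. Then
$$
h(g)=\min_{I\in{\cal I}}\Bigl[\max_{i\in I}\,(A_ig,g)+\rho_I(g)\Bigr]
\qquad\forall g\in\R^n,
$$
where the functions $\rho_I\ge0$ are p.h. of the second order and have
Lipschitz gradients.

For $n=30$ there is such a function $h(\cdot)$ that has no finite
exhauster of the second order at zero, and hence no exact finite
exhauster of class $C^2$ near zero.
\end{thm}
{\bf Proof.} Apply Theorem \ref{odd} with $k=\al=1$. Restrict
(\ref{own}) to the unit sphere and extend it by homogeneity. This
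replaces $\rho_I(g)$ by $\|g\|^2\rho_I(g/\|g\|)$. The gradient of the
new function is p.h. of the first order and locally Lipschitz away from
zero, so it is Lipschitz.

For the second assertion we use Propositions 3 and 6 of \cite{llr} and
the scaling argument of their Lemma 4. These propositions provide a
continuous selection $h$ of finitely many quadratic forms on $\R^{30}$
with the following property. For every finite set of polynomials of
degree at most two there are points $g_+,g_-$ such that each of the
polynomials has the same sign at $g_+$ and at $g_-$, while
$h(g_+)>0=h(g_-)$.

Suppose that (\ref{second}) holds for $h$ at zero with finitely many
polytopes $C_\la$. The maxima may be taken over their vertices. Replace
$g$ by $tg$, divide by $t^2$ and let $t\to+0$. The term of a vertex
$[v,A]$ tends to $+\infty$, to $-\infty$ or to $\frac12(Ag,g)$,
according as $(v,g)$ is positive, negative or zero. Thus the sign of
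$h(g)$ is determined by the signs of the finitely many polynomials
$(v,g)$ and $(Ag,g)$. This is a contradiction. $\Box$

\medskip

Thus $C^{1,1}$ cannot be replaced by $C^2$ in a statement valid in all
dimensions, even when the pieces are polynomials.

\section{Conclusion}

We have determined, for all finite orders of smoothness, when piecewise
smooth functions have exact finite exhausters. At the first order they
always do. Continuous selections, minimax functions, differences of
maximum functions and compositions with the absolute value then form
one class. At the second order and for $n\ge2$ the class of continuous
selections is strictly larger than the other three. At higher odd
orders the representation holds again if the pieces are joined with
$k-1$ derivatives. Lower exhausters are obtained by applying these
results to $-f(\cdot)$.

Because (\ref{minmax}) has no remainder, it gives an extremum condition
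that is both necessary and sufficient. Let $f\in PC^{1}(U)$ be written
in the form (\ref{minmax}), and put
$H_\la=\max_{\ph\in\Phi_\la}\ph$. Then $x_0$ is a local minimum point
of $f(\cdot)$ if and only if it is a local minimum point of every
$H_\la(\cdot)$ with $H_\la(x_0)=f(x_0)$. Indeed, these functions
majorize $f(\cdot)$, and the remaining ones exceed $f(x_0)$ near $x_0$.
In the same way, the global minimization of $f(\cdot)$ reduces to the
finitely many smooth problems
$$
t\to\min,\qquad\ph(x)\le t\quad\forall\ph\in\Phi_\la,\qquad x\in U,
$$
one for each $\la\in\La$. Conditions for a maximum are obtained from
the lower exhauster.

The case $k=\infty$ is not settled here. Theorem \ref{quadratic} gives
a negative answer in large dimensions. In small dimensions our methods
do not apply: the number of functions in Lemma \ref{zeros} grows with
$k$, and Theorem \ref{counter} rests on the loss of a single
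derivative.

\end{document}
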